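# Constant payoff in stochastic games with incomplete information on both sides

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a zero-sum stochastic game with incomplete information on both sides, two players control a state that they both observe. The stage payoff also depends on two fixed types, each known to one player only. We assume that all sets are finite, that actions are observed, and that transitions do not depend on the types. We prove that these games have the strong constant payoff property. Under *every* pair of optimal strategies of the $\lambda$-discounted game, the expected payoff collected during the first fraction $t$ of the game is $t$ times the discounted value, up to an error $C(\ln(1/\lambda))^{-1/16}$ that is uniform in $t$ and in the prior. This extends the theorem of Catoni, Oliu-Barton and Ziliotto for complete information. Their semi-algebraic method is replaced by martingale arguments, and convergence of the values is not assumed.

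## 1 Introduction

Two models lie at the origin of the theory of zero-sum repeated games. In the stochastic games of Shapley [15], the players observe a state and move it by their actions. In the games with incomplete information of Aumann and Maschler [1], nothing moves, but each player holds private information that his actions may disclose. This paper is about the model that contains both. At the outset, Player 1 learns a type $k$ and Player 2 learns a type $\ell$. At stage $m$, in state $\omega_m$, they choose actions $i_m$ and $j_m$, which are then announced. Player 2 pays $g_m=g(k,\ell,\omega_m,i_m,j_m)$, and the next state is drawn from a law determined by $(\omega_m,i_m,j_m)$. All sets are finite. In the $\lambda$-discounted game, Player 1 maximizes the expectation of $\sum_{m\ge1}\lambda(1-\lambda)^{m-1}g_m$, and the value is denoted by $v_\lambda$.

In each of the two basic models, $v_\lambda$ converges as $\lambda$ goes to $0$, by the theorems of Bewley and Kohlberg [2] and of Mertens and Zamir [10]. The combined model has proved much harder. Sorin [16] solved a version of the Big Match with one informed player. Rosenberg [14] obtained convergence for absorbing games with incomplete information on one side, and Ziliotto [20] for absorbing games with incomplete information on both sides. Convergence for the whole class is conjectured in [20].

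The *constant payoff property* concerns the way in which the value is collected. It says that an initial segment of the play of total weight $t$ contributes about $t$ times the value. Thus neither player accepts a long period of bad payoffs in exchange for a better future. The property can fail with infinitely many states, even with one player (Lehrer and Sorin [7]). Sorin, Venel and Vigeral [17] proved it for one player when the values converge uniformly, and conjectured a version for two players. It was then obtained for absorbing games [12, 18] and for the splitting game [11]. For finite stochastic games with complete information, the existence of approximately optimal strategies with this property follows from the uniform value [8]. Catoni, Oliu-Barton and Ziliotto [3] proved the *strong* form, in which every optimal pair of the discounted game has the property. Ragel and Ziliotto [13] deduced a version for suitable Markov strategies in games with a finite horizon.

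The authors of [3] point out a difference between these classes. Absorption and the disclosure of information are irreversible, whereas the state of a stochastic game can cycle. They handle cycles through Puiseux expansions, which rest on the finiteness of the state space. When types are hidden, the state of the recursive formula includes the beliefs, and the optimality conditions no longer form a finite polynomial system. The uniform value may also fail to exist [1]. We know of no earlier result on the strong constant payoff property for games with both hidden types and a moving state.

We prove that **every finite stochastic game with incomplete information on both sides, as described above, has the strong constant payoff property** (Theorem 2.1). The cumulated payoff is compared with $tv_\lambda$, so the theorem neither uses nor proves the convergence of $v_\lambda$. Whenever the limit exists, one obtains the exact analogue of the statement of [3]. Section 6 shows that the result fails when the hidden variable is allowed to move.

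The proof has three ingredients.

1. An entropy inequality replaces the Puiseux expansion. If all rows and columns of a matrix $Y$ have mean zero under two mixed actions, then $\mathbb E[Y\ln(1/|Y|)]$ is of the order of $\mathbb E|Y|$. We apply this to the one-stage game. The gap between the stage payoff and the value then appears with a large factor $\ln(1/\lambda)$. With complete information, the other terms cancel along the cycles of the state.
2. With incomplete information, the beliefs change during a cycle and the cancellation leaves an error. We express this error through the beliefs and the vector payoffs of the types, which are the primal and dual variables of De Meyer [5].
3. We show that, along optimal play, the small fluctuations of the relevant primal and dual vectors lie in almost orthogonal subspaces. The total error from small cycles therefore vanishes.

Section 2 states the model and the result. Section 3 introduces the vector payoffs, and Section 4 proves the orthogonality estimate. Section 5 completes the proof. Section 6 contains examples and a remark.

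## 2 Model and main results

### 2.1 Stochastic games with incomplete information

We follow the model of [20], allowing correlated types. There are five **finite** sets: the states $\Omega$, the types $K$ and $L$, and the actions $I$ and $J$. The payoff and transition functions are
$$g:K\times L\times\Omega\times I\times J\to[0,1],\qquad Q:\Omega\times I\times J\to\Delta(\Omega).$$
Let $Q_{\min}$ be the smallest positive transition probability.

**Outline of the game.** A prior $\pi\in\Delta(K\times L)$ and a state $\omega_1$ are given. The pair $(k,\ell)$ is drawn from $\pi$. Player 1 is told $k$ and Player 2 is told $\ell$. At stage $m$ they simultaneously choose $i_m$ and $j_m$. The state $\omega_{m+1}$ is drawn from $Q(\cdot\,|\,\omega_m,i_m,j_m)$, and $(i_m,j_m,\omega_{m+1})$ is announced. The payoff $g_m$ is not announced.

**Strategies.** The *history* at stage $m$ is $h_m=(\omega_1,i_1,j_1,\dots,\omega_m)$. A strategy $\sigma$ of Player 1 assigns an element of $\Delta(I)$ to each type and history. A strategy $\tau$ of Player 2 is defined in the same way.

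**Discounted games.** The game $\Gamma_\lambda(\pi,\omega_1)$ has payoff
$$\gamma_\lambda(\sigma,\tau)=\mathbb E\sum\nolimits_{m\ge1}\lambda(1-\lambda)^{m-1}g_m .$$
It has a value $v_\lambda(\pi,\omega_1)$, and both players have optimal strategies [9, Chapter IV]. An *optimal pair* is a saddle point of this game, for the given $\pi$ and $\omega_1$.

**The game on $[0,1]$.** As in [3], for $t\in[0,1]$ let
$$\varphi(\lambda,t)=\inf\{n\ge1:\ 1-(1-\lambda)^n\ge t\},\qquad 
\gamma_\lambda(\sigma,\tau;t)=\mathbb E\sum_{m=1}^{\varphi(\lambda,t)}\lambda(1-\lambda)^{m-1}g_m .$$

### 2.2 Main result

**Theorem 2.1 (Strong constant payoff property).** *There is a constant $C$, depending only on the cardinalities of $\Omega,K,L,I,J$ and on $Q_{\min}$, with the following property. For all $\lambda\in(0,1/2]$, all $\pi$ and $\omega_1$, every optimal pair $(\sigma,\tau)$ of $\Gamma_\lambda(\pi,\omega_1)$ and all $t\in[0,1]$,*
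$$\bigl|\gamma_\lambda(\sigma,\tau;t)-t\,v_\lambda(\pi,\omega_1)\bigr|\le C\,\bigl(\ln(1/\lambda)\bigr)^{-1/16}.$$

**Corollary 2.2.** *If $v_\lambda(\pi,\omega_1)$ converges to $v^*$, then $\gamma_\lambda(\sigma,\tau;t)$ converges to $tv^*$, uniformly over $t$ and over optimal pairs.*

By [2], the corollary contains the main theorem of [3]. By [10] and [20], it also applies to repeated games and to absorbing games with incomplete information on both sides.

## 3 Vector payoffs along optimal play

Replace $\pi$ by the uniform law on $K\times L$, and $g$ by $\pi(k,\ell)g$. This divides every expected stage payoff by $|K||L|$, for all strategies. It is therefore enough to treat **independent types**. We may also assume that $\lambda\le1/e$.

In Sections 3 to 5 we fix a product prior, an optimal pair $(\sigma,\tau)$ and an integer $1\le M\le1/\lambda$. We put
$$\Lambda=\ln(1/\lambda),\qquad \eta=\Lambda^{-1/4}.$$
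The letter $C$ denotes constants that depend only on the data listed in Theorem 2.1. Sums over stages run from $1$ to $M$ unless stated otherwise. Norms of vectors are Euclidean, and $\delta Y_m=Y_{m+1}-Y_m$ for any process $Y$. Only histories of positive probability are considered. We write $\mathbb E_m$, $\mathbb E^1_m$ and $\mathbb E^2_m$ for the conditional expectations given $h_m$, $(h_m,i_m)$ and $(h_m,j_m)$.

Given a history $h$ with last state $\omega_h$, the types are independent, with laws $p_h$ and $q_h$. Let $\sigma_h$ and $\tau_h$ be the continuation strategies, and let $V_h$ be their payoff in $\Gamma_\lambda(p_h\otimes q_h,\omega_h)$. Define two *vector payoffs*:

- for every $k\in K$, $W_h(k)$ is the supremum of the payoffs of type $k$ against $\tau_h$, from state $\omega_h$, when $\ell$ has law $q_h$;
- for every $\ell\in L$, $Z_h(\ell)$ is the infimum of the payoffs of type $\ell$ against $\sigma_h$, from state $\omega_h$, when $k$ has law $p_h$.

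In $\mathbb R^K\times\mathbb R^L$, set
$$u_h=(p_h,-Z_h),\qquad w_h=(W_h,q_h),$$
and let $X_h=(u_h,w_h)$. These vectors are bounded by $C$. We write $p_m$ for $p_{h_m}$, and so on. Given $h_m$, the actions $i_m$ and $j_m$ are independent. The belief $p_{m+1}$ is a function of $(h_m,i_m)$, and $q_{m+1}$ is a function of $(h_m,j_m)$. Hence
$$\mathbb E^2_m\,\delta p_m=0,\qquad \mathbb E^1_m\,\delta q_m=0. \tag{3.1}$$

**Lemma 3.1.** *The pair $(\sigma_h,\tau_h)$ is optimal in $\Gamma_\lambda(p_h\otimes q_h,\omega_h)$, and $\langle p_h,W_h\rangle=V_h=\langle q_h,Z_h\rangle$. Moreover,*
$$\langle u_h,w_h\rangle=0,\qquad\text{and}\qquad \langle u_h,w_{h'}\rangle\ge0\ \text{ whenever }\omega_h=\omega_{h'}. \tag{3.2}$$

*Proof.* If $p_h(k)>0$, then $\sigma_h$ attains $W_h(k)$. Otherwise Player 1 would improve his payoff against $\tau$ by changing his play after $(k,h)$. The same holds for Player 2. This proves the first sentence and the equality in (3.2).

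Now let $\omega_h=\omega_{h'}$, and play $\sigma_h$ against $\tau_{h'}$ in $\Gamma_\lambda(p_h\otimes q_{h'},\omega_h)$. The payoff is at most $\langle p_h,W_{h'}\rangle$ and at least $\langle q_{h'},Z_h\rangle$. The difference of these two numbers is $\langle u_h,w_{h'}\rangle$. ∎

Introduce the quantities
$$c_m=\mathbb E_{m+1}g_m-V_{m+1},\qquad D_m=\langle u_m,\delta w_m\rangle,\qquad R_m=D_m+\langle\delta p_m,\delta W_m\rangle+\lambda c_m,$$
$$d_m=\mathbb E_m\bigl[\,|\mathbb E^1_m\delta w_m|+|\mathbb E^2_m\delta u_m|\,\bigr].$$
Note that $|c_m|\le1$ and $|\mathbb E_m\delta X_m|\le d_m$. Since $V_m=\mathbb E_m[\lambda g_m+(1-\lambda)V_{m+1}]$, we have
$$\mathbb EV_{M+1}-V_1=-\lambda\,\mathbb E\sum c_m. \tag{3.3}$$

**Lemma 3.2.** *One has $\mathbb E^1_mR_m=\mathbb E^2_mR_m=0$ and $\mathbb E\sum(d_m+|\delta X_m|^2)\le C$.*

*Proof.* Fix $(h_m,i_m)$. Let $\bar g(k)$ be the expected stage payoff of type $k$ when he plays $i_m$ and $(\ell,j_m)$ follows its law given $h_m$. The best he can obtain by starting with $i_m$ is the right-hand side of
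$$W_m(k)\ge\lambda\bar g(k)+(1-\lambda)\,\mathbb E^1_mW_{m+1}(k). \tag{3.4}$$
If $p_{m+1}(k)>0$, his continuation strategy attains $W_m(k)$ and uses $i_m$, so equality holds. Average with respect to $p_{m+1}$, and argue symmetrically for Player 2:
$$\langle p_{m+1},W_m\rangle=\mathbb E^1_m[V_{m+1}+\lambda c_m],\qquad \langle q_{m+1},Z_m\rangle=\mathbb E^2_m[V_{m+1}+\lambda c_m].$$
On the other hand, expanding the definition of $R_m$ with Lemma 3.1 gives
$$R_m=V_{m+1}+\lambda c_m+V_m-\langle p_{m+1},W_m\rangle-\langle q_{m+1},Z_m\rangle .$$
Together with (3.1), these identities prove the first assertion.

By (3.4), $\mathbb E^1_m\delta W_m(k)\le\lambda$. Hence $|\mathbb E^1_m\delta W_m(k)|\le2\lambda-\mathbb E^1_m\delta W_m(k)$, and the expected sum of these terms is at most $3$. The same holds for $|\mathbb E^2_m\delta Z_m(\ell)|$. With (3.1), this gives $\mathbb E\sum d_m\le C$. Finally, take expectations in
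$$\sum|\delta X_m|^2=|X_{M+1}|^2-|X_1|^2-2\sum\langle X_m,\delta X_m\rangle.\qquad ∎$$

## 4 Excursions of the state

### 4.1 A technical lemma on sums of increments

Let $S\le T\le M+1$ be stopping times for the histories. Let $\xi_m$ and $\zeta_m$ be vectors that are functions of $h_{m+1}$. Write $\xi_{S,m}=\sum_{S\le s<m}\xi_s$, and define
$$\mathcal A(\xi,\zeta)=\bigl|\langle\xi_{S,T},\zeta_{S,T}\rangle\bigr|+\Bigl|\sum_{S\le m<T}\langle\xi_{S,m},\zeta_m\rangle\Bigr|+\sum_{S\le m<T}\bigl|\langle\xi_m,\zeta_m\rangle\bigr| .$$
We shall use the product rule
$$\langle\xi_{S,T},\zeta_{S,T}\rangle=\sum_{S\le m<T}\bigl(\langle\xi_{S,m},\zeta_m\rangle+\langle\xi_m,\zeta_{S,m}\rangle+\langle\xi_m,\zeta_m\rangle\bigr). \tag{4.1}$$

**Lemma 4.1.** *Suppose that $|\xi_{S,m}|\le r$ and $|\zeta_{S,m}|\le r$ for $S\le m\le T$. Put*
$$\|\xi\|^2=\mathbb E\sum_{S\le m<T}\bigl(|\xi_m|^2+r\,|\mathbb E_m\xi_m|\bigr).$$
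*Then, for every $\kappa>0$,*
$$\mathbb E\max_{S\le m\le T}|\xi_{S,m}|^2\le8\|\xi\|^2,\qquad \mathbb E\,\mathcal A(\xi,\zeta)\le C\bigl(\kappa\|\xi\|^2+\kappa^{-1}\|\zeta\|^2\bigr).$$

*Proof.* Let $\xi^*=\max_m|\xi_{S,m}|$, and let $\mu^*$ be the same maximum for the martingale increments $\xi_m-\mathbb E_m\xi_m$. Then
$$\xi^*\le\mu^*+\min\Bigl(r,\sum_{S\le m<T}|\mathbb E_m\xi_m|\Bigr).$$
The first bound follows from Doob's inequality and $\min(r,x)^2\le rx$.

By (4.1), $\mathcal A(\xi,\zeta)\le2\mathcal A(\zeta,\xi)$. We may thus assume that $\kappa\le1$. By the Cauchy–Schwarz inequality, the first and third terms of $\mathcal A$ have expectation at most $C\|\xi\|\|\zeta\|$. In the second term, the contribution of $\mathbb E_m\zeta_m$ has expectation at most $\|\zeta\|^2$. What remains is a real martingale starting at $0$.

Davis's inequality [4] bounds the expected absolute value of such a martingale by a universal constant times the expected square root of the sum of its squared increments. Here this gives
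$$C\,\mathbb E\Bigl[\xi^*\Bigl(\sum_{S\le m<T}|\zeta_m-\mathbb E_m\zeta_m|^2\Bigr)^{1/2}\Bigr]\le C\|\xi\|\|\zeta\|.\qquad ∎$$

The lemma also holds conditionally on any earlier history.

### 4.2 Choice of a scale

For $1\le s\le M$, let $s^+$ be the first stage in $(s,M+1]$ at which the state equals $\omega_s$. Put $s^+=M+1$ if there is none. The interval $[s,s^+]$ is the *excursion* starting at $s$. It is *closed* if $\omega_{s^+}=\omega_s$. Let
$$r_s=\max_{s\le m\le s^+}|X_m-X_s|,$$
and let $\mathcal A_s$ be the quantity $\mathcal A(\delta u,\delta w)$ on this interval. Each stage lies in at most $|\Omega|$ of the intervals $[s,s^+)$. Lemmas 3.2 and 4.1 therefore give
$$\mathbb E\sum_s(r_s^2+\mathcal A_s)\le C. \tag{4.2}$$

Given $\rho>0$, call an excursion *small* if it is closed and $r_s\le\rho$, and *exceptional* otherwise. Let $\nu(\rho)$ be the expected number of exceptional excursions. At most $|\Omega|$ excursions are not closed, so (4.2) yields
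$$\int_0^1\rho^2\nu(\rho)\,\frac{d\rho}{\rho}\le C .$$
Consequently some $\rho\in[e^{-2\sqrt\Lambda},e^{-\sqrt\Lambda}]$ satisfies $\rho^2\nu(\rho)\le C\Lambda^{-1/2}$. We fix this $\rho$ and write $\nu=\nu(\rho)$. Thus
$$\rho\le\eta,\qquad \rho^2\nu\le C\eta^2,\qquad \ln(1/\rho)\le2\sqrt\Lambda. \tag{4.3}$$

Let $\mathbf 1_m$ be the indicator of the event $|\delta X_m|\le2\rho$. If $\mathbf 1_m=0$, the excursion starting at $m$ is exceptional. From now on,
$$\xi_m=\mathbf 1_m\,\delta u_m,\quad \zeta_m=\mathbf 1_m\,\delta w_m,\quad \chi_m=\mathbf 1_m\langle\delta p_m,\delta W_m\rangle,\quad \chi'_m=\mathbf 1_m\langle\delta q_m,\delta Z_m\rangle .$$
In particular $\langle\xi_m,\zeta_m\rangle=\chi_m-\chi'_m$. The effects of drift and truncation are measured by
$$\beta_m=\rho\, d_m+\rho\,\mathbb E_m\bigl[(1-\mathbf 1_m)|\delta X_m|\bigr].$$

**Lemma 4.2.** *One has $\mathbb E\sum\beta_m\le C\eta$. Each of $\rho|\mathbb E_m\xi_m|$ and $\rho|\mathbb E_m\zeta_m|$ is at most $\beta_m$. Each of $\mathbb E_m|\mathbb E^1_m\chi_m|$ and $\mathbb E_m|\mathbb E^2_m\chi'_m|$ is at most $2\beta_m$.*

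*Proof.* By Lemma 3.2 and the Cauchy–Schwarz inequality, $\mathbb E\sum\beta_m\le C\rho+C\rho\sqrt\nu$. This is at most $C\eta$ by (4.3). The second assertion follows from $|\mathbb E_m\delta X_m|\le d_m$.

For the third, recall that $\delta p_m$ is a function of $(h_m,i_m)$. Also, $\chi_m=0$ when $|\delta p_m|>2\rho$. Hence
$$|\mathbb E^1_m\chi_m|\le2\rho\,\bigl|\mathbb E^1_m[\mathbf 1_m\delta W_m]\bigr|\le2\rho\bigl(|\mathbb E^1_m\delta w_m|+\mathbb E^1_m[(1-\mathbf 1_m)|\delta X_m|]\bigr).$$
The argument for $\chi'_m$ is symmetric. ∎

### 4.3 Small excursions

The next result improves (4.2) for small excursions. It is the main estimate of the paper.

**Proposition 4.3.** *One has*
$$\mathbb E\sum_{s\ \mathrm{small}}\mathcal A_s\le C\eta^{1/4},\qquad \mathbb E\sum|\chi_m-\chi'_m|\le C\eta^{1/4}.$$

*Proof.* The term $|\chi_m-\chi'_m|$ is at most $\mathcal A_m$ if the excursion starting at $m$ is small, and it is always at most $4\rho^2$. By (4.3), the second bound thus follows from the first. To prove the first, it suffices to fix a state $\omega$ and consider the excursions starting in $\omega$.

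**Step 0:** *Blocks.*

Let $s^\circ$ be the first $m\in(s,s^+]$ with $|X_m-X_s|>\rho$, or $s^+$ if there is none. At stage $s^\circ$ it is known whether the excursion is small. On $[s,s^\circ]$, the partial sums of $\xi$ and $\zeta$ are bounded by $3\rho$. Let $\mathcal A^\circ_s$ be $\mathcal A(\xi,\zeta)$ on this interval. For a small excursion, $\mathcal A^\circ_s=\mathcal A_s$.

The first *block* begins at the first visit to $\omega$. A block that begins at $S$ runs through successive excursions from $\omega$. It ends at the first stage $T$ such that either

1. $T=s^\circ$ for an exceptional excursion $s$ of the block, or
2. a small excursion ends at $T$, and $|X_T-X_S|>\rho$ or $T=M+1$.

The next block begins at the first visit to $\omega$ in $[T,M]$, if there is one. These are all stopping times. Every interval $[s,s^\circ)$ with $\omega_s=\omega$ lies in one block, and such intervals partition each block $[S,T)$.

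The expected number of blocks of the first kind is at most $\nu$. By Lemmas 3.2 and 4.1, the expected sum of $|X_T-X_S|^2$ over all blocks is at most $C$. Therefore
$$\rho^2\,\mathbb E[\text{number of blocks}]\le C. \tag{4.4}$$

In Steps 1 and 2 we consider one block and **condition on $h_S$**. Put $a=\xi_{S,T}$ and $b=\zeta_{S,T}$. The partial sums $\xi_{S,m}$ and $\zeta_{S,m}$ have norm at most $2\rho$ for $m<T$, and at most $4\rho$ for $m=T$. Let $G$ be the event that the block is of the second kind. On $G$, we have $\omega_T=\omega$ and $X_T=X_S+(a,b)$. Define
$$\Theta=\mathbb E\sum_{S\le m<T}\beta_m+\rho^2\,\mathbb P(G^c).$$

**Step 1:** *Independent copies are almost orthogonal.*

Let $b'$ be a copy of $b$ that is independent of $a$. We claim that
$$\mathbb E|\langle a,b'\rangle|\le C\Theta. \tag{4.5}$$
This is clear if $\mathbb P(G)<1/2$, so assume the contrary. Lemma 4.2 gives $|\mathbb E_m\langle\xi_m,\zeta_m\rangle|\le4\beta_m$. Using that lemma again, together with (4.1), we obtain
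$$\rho|\mathbb Ea|+\rho|\mathbb Eb|+|\mathbb E\langle a,b\rangle|\le C\Theta .$$
Let $\bar{\mathbb E}$ denote expectation conditional on $G$, and set $\bar a=\bar{\mathbb E}a$ and $\bar b=\bar{\mathbb E}b$. Since $|a|,|b|\le4\rho$, we also have
$$\rho|\bar a|+\rho|\bar b|+|\bar{\mathbb E}\langle a,b\rangle|\le C\Theta. \tag{4.6}$$

Take $a$ and $b'$ from two independent continuations of the play, each conditioned on $G$. Both end in state $\omega$. By (3.2),
$$F:=\langle u_S+a,\,w_S+b'\rangle\ge0,\qquad\text{whereas}\qquad\langle u_S+a,\,w_S+b\rangle=0 .$$
Subtracting the expectations of these two expressions gives
$$\bar{\mathbb E}F=\langle\bar a,\bar b\rangle-\bar{\mathbb E}\langle a,b\rangle\le C\Theta .$$
Next, observe that
$$\langle a-\bar a,\,b'-\bar b\rangle=F-\bar{\mathbb E}[F\,|\,a]-\bar{\mathbb E}[F\,|\,b']+\bar{\mathbb E}F .$$
Because $F\ge0$, the left-hand side has expected absolute value at most $4\bar{\mathbb E}F$. With (4.6), this shows that $\bar{\mathbb E}|\langle a,b'\rangle|\le C\Theta$. Removing the conditioning costs at most $C\rho^2\mathbb P(G^c)$, which proves (4.5).

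**Step 2:** *Splitting the space.*

Let $\Sigma_a=\mathbb E[aa^\top]$ and $\Sigma_b=\mathbb E[bb^\top]$. By (4.5),
$$\operatorname{tr}(\Sigma_a\Sigma_b)=\mathbb E\langle a,b'\rangle^2\le C\rho^2\Theta .$$
Put $\theta=\eta^{1/2}$. Let $\Pi$ be the orthogonal projection onto the sum of the eigenspaces of $\Sigma_a$ with eigenvalue at least $\theta\rho^2$, and let $\Pi^\perp=\mathrm{Id}-\Pi$. Then $\Sigma_a-\theta\rho^2\Pi$ is positive semidefinite, and
$$\mathbb E|\Pi^\perp a|^2\le C\theta\rho^2,\qquad \mathbb E|\Pi b|^2\le C\Theta/\theta .$$

Let $\|\cdot\|$ be the quantity of Lemma 4.1 on $[S,T]$, with $r=3\rho$. For any orthogonal projection $P$ fixed at stage $S$, expand $|Pa|^2$ by (4.1) and use Lemma 4.2. This gives $\|P\xi\|^2\le\mathbb E|Pa|^2+C\Theta$. The same holds for $\zeta$ and $b$. Hence
$$\|\Pi^\perp\xi\|^2\le C(\theta\rho^2+\Theta),\qquad \|\Pi\zeta\|^2\le C\Theta/\theta,\qquad \|\Pi\xi\|^2+\|\Pi^\perp\zeta\|^2\le C(\rho^2+\Theta).$$

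On each interval $[s,s^\circ]$ of the block,
$$\mathcal A(\xi,\zeta)\le\mathcal A(\Pi\xi,\Pi\zeta)+\mathcal A(\Pi^\perp\xi,\Pi^\perp\zeta).$$
Apply Lemma 4.1 with $\kappa=\theta^{1/2}$ to the first term and with $\kappa=\theta^{-1/2}$ to the second. The quantities $\|\cdot\|^2$ add up over the intervals of the block. Summing over its excursions, we get
$$\mathbb E\sum_{s\text{ in the block}}\mathcal A_s^\circ\le C\bigl(\theta^{1/2}\rho^2+\theta^{-3/2}\Theta\bigr).$$

**Step 3:** *Summation over blocks.*

Remove the conditioning. The expected sum of $\Theta$ over all blocks is at most $\mathbb E\sum\beta_m+\rho^2\nu\le C\eta$. By (4.4), the expected sum of the $\mathcal A^\circ_s$ is at most
$$C(\theta^{1/2}+\theta^{-3/2}\eta)\le C\eta^{1/4}.\qquad ∎$$

## 5 Strong constant payoff property

We first show that optimal play almost preserves the expected continuation value.

**Theorem 5.1.** *For independent types, every optimal pair and every $M\le1/\lambda$, one has $|\mathbb EV_{M+1}-V_1|\le C\Lambda^{-1/16}$.*

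*Proof.*

**Step 0:** *An almost additive function.*

Let
$$\psi(x)=\int_0^x\max\bigl(0,\ln(1/|y|)\bigr)\,dy .$$
This function is odd and bounded by $1$. It is nondecreasing and concave on $[0,\infty)$, and it equals $x\ln(e/|x|)$ on $[-1,1]$. For $0<\varepsilon\le1$, the definition gives
$$|\psi(x)|\le|x|\ln(1/\varepsilon)+\varepsilon. \tag{5.1}$$
Let $x_1,\dots,x_n\ge0$ have sum $x$. By concavity,
$$\psi(x)\le\sum\nolimits_r\psi(x_r)\le n\psi(x/n)\le\psi(x)+x\ln n. \tag{5.2}$$
Since $\psi$ is odd, it follows that for all real $x$ and $y$,
$$|\psi(x+y)-\psi(x)-\psi(y)|\le(|x|+|y|)\ln2. \tag{5.3}$$
This almost additivity of $x\ln|x|$ is familiar from the work of Kalton and Peck [6].

**Step 1:** *A one-stage inequality.*

Let $Y$ be a function of $h_{m+1}$ with $|Y|\le C$. We claim that
$$|\mathbb E_m\psi(Y)|\le C(\mathbb E_m|Y|+\lambda)+C\Lambda\,\mathbb E_m\bigl[|\mathbb E^1_mY|+|\mathbb E^2_mY|\bigr]. \tag{5.4}$$
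We may replace $\psi(Y)$ by $Y\ln(1/|Y|)$, as the difference is at most $C|Y|$.

Given $h_m$, let $x$ and $y$ be the laws of the two actions. An outcome $o=(i,j,\omega')$ has probability $x_iy_jQ(\omega'|\omega_m,i,j)$. Let $z_o$ be this probability multiplied by $Y(o)$, and let $z=\sum_o|z_o|=\mathbb E_m|Y|$. If $z_o\ne0$, then
$$\ln\frac1{|Y(o)|}=\ln x_i+\ln y_j+\ln Q(\omega'|\omega_m,i,j)+\ln\frac z{|z_o|}-\ln z .$$
Multiply by $z_o$ and sum over $o$. We bound the five contributions in absolute value, using $x\ln(1/x)\le\Lambda x+\lambda$ on $[0,1]$.

- The first is $\sum_ix_i\ln x_i\,\mathbb E_m[Y|\,i_m=i]$, which is bounded by $\Lambda\mathbb E_m|\mathbb E^1_mY|+C\lambda$. The second is similar.
- The third is bounded by $z\ln(1/Q_{\min})$.
- The fourth is bounded by $z$ times the entropy of $(|z_o|/z)_o$, hence by $z\ln(|I||J||\Omega|)$.
- The fifth is $-\mathbb E_mY\ln z$. Since $|\mathbb E_mY|\le z\le C$, it is bounded by $\Lambda|\mathbb E_mY|+\lambda+Cz$.

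As $|\mathbb E_mY|\le\mathbb E_m|\mathbb E^1_mY|$, this proves (5.4).

**Step 2:** *Levels of the states.*

Let $N_m=\sum_{s<m}D_s$. We have $|D_m|\le C|\delta X_m|$ and $|\mathbb E_mD_m|\le Cd_m$. By Lemma 3.2 and Doob's inequality,
$$\mathbb E\max_{m\le M+1}|N_m|\le C .$$
Consider a closed excursion. By the equality in (3.2),
$$N_{s^+}-N_s=\langle u_s,w_{s^+}\rangle+\sum_{s\le m<s^+}\langle u_m-u_s,\delta w_m\rangle .$$
By both parts of (3.2),
$$0\le\langle u_s,w_{s^+}\rangle\le\langle u_s,w_{s^+}\rangle+\langle u_{s^+},w_s\rangle=-\langle u_{s^+}-u_s,\,w_{s^+}-w_s\rangle .$$
Consequently $|N_{s^+}-N_s|\le\mathcal A_s$.

Define the *level* $U_m(\omega)$ as the value of $N$ at the last visit to $\omega$ up to stage $m$. Put $U_m(\omega)=0$ if there has been no visit. In particular $U_m(\omega_m)=N_m$. Write
$$D_m=\Delta_m+e_m,\qquad \Delta_m=U_m(\omega_{m+1})-U_m(\omega_m),\qquad e_m=N_{m+1}-U_m(\omega_{m+1}).$$
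The vector $U_{m+1}$ is obtained by adding $e_m$ to the coordinate $\omega_{m+1}$ of $U_m$.

If a closed excursion $s$ ends at $m+1$, then $|e_m|\le\mathcal A_s$. Otherwise $m+1$ is a first visit. This happens at most $|\Omega|$ times, and then $e_m=N_{m+1}$. Hence (4.2) gives
$$\mathbb E\sum|e_m|\le C. \tag{5.5}$$
Now apply (5.1) with $\varepsilon=\lambda$ to small excursions and with $\varepsilon=\rho^2$ to exceptional ones. For first visits, use $\psi\le1$. By Proposition 4.3, (4.2) and (4.3),
$$\mathbb E\sum\psi(|e_m|)\le C\Lambda\eta^{1/4}+\lambda M+C\sqrt\Lambda+\rho^2\nu+|\Omega|\le C\Lambda^{15/16}. \tag{5.6}$$

**Step 3:** *The bound $\mathbb E\sum|\Delta_m|\le C$.*

This is a discrete local time argument. Fix two distinct states $\omega$ and $\omega'$, and put
$$f_m=N_m-\tfrac12\bigl(U_m(\omega)+U_m(\omega')\bigr),\qquad 
\mathcal T_m=|f_{m+1}|-|f_m|-\operatorname{sgn}(f_m)\,\delta f_m\ge0 .$$
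Since $|\delta f_m-D_m|\le|e_m|$, Step 2 yields
$$\mathbb E\sum\mathcal T_m\le\mathbb E|f_{M+1}|+\mathbb E\sum\bigl(|\mathbb E_mD_m|+|e_m|\bigr)\le C .$$
If $(\omega_m,\omega_{m+1})=(\omega,\omega')$, then $f_m=-\Delta_m/2$ and $f_{m+1}=(\Delta_m+e_m)/2$. In that case
$$\mathcal T_m\ge-2\operatorname{sgn}(f_m)f_{m+1}\ge|\Delta_m|-|e_m| .$$
Moreover, $\Delta_m=0$ when the state does not change. Summing over the pairs of states and using (5.5), we get
$$\mathbb E\sum\bigl(|\Delta_m|+|D_m|\bigr)\le C. \tag{5.7}$$

**Step 4:** *Cancellation along cycles.*

For $U\in\mathbb R^\Omega$, let $U_{(1)}\le\dots\le U_{(n)}$ be its ordered coordinates, where $n=|\Omega|$. Define
$$\Phi(U,\omega)=\sum_{r=1}^{n-1}\psi\Bigl(\min\bigl(U_{(r+1)},U(\omega)\bigr)-\min\bigl(U_{(r)},U(\omega)\bigr)\Bigr).$$
This is the sum of $\psi$ over the gaps lying below $U(\omega)$, so $0\le\Phi\le n$. The gaps between two levels add up to the distance between them. Therefore (5.2) gives
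$$\bigl|\Phi(U_m,\omega_{m+1})-\Phi(U_m,\omega_m)-\psi(\Delta_m)\bigr|\le|\Delta_m|\ln n .$$
When $U_m$ is replaced by $U_{m+1}$, each argument of $\psi$ in the definition of $\Phi$ changes by at most $2|e_m|$. As $\psi$ is nondecreasing and subadditive on $[0,\infty)$,
$$\bigl|\Phi(U_{m+1},\omega_{m+1})-\Phi(U_m,\omega_{m+1})\bigr|\le2n\,\psi(|e_m|).$$
Thus $\sum\psi(\Delta_m)$ is a telescoping sum, up to these two errors. Using (5.3) and (5.5)–(5.7), we conclude that
$$\Bigl|\mathbb E\sum\psi(D_m)\Bigr|\le C\Lambda^{15/16}. \tag{5.8}$$

**Step 5:** *Conclusion.*

Let $B_m=(1-\mathbf 1_m)\langle\delta p_m,\delta W_m\rangle$ and
$$Y_m=R_m-\chi_m=D_m+B_m+\lambda c_m .$$
Then $|Y_m|\le C$. By Lemma 3.2, $\mathbb E\sum|B_m|\le C$. With (5.7), this gives $\mathbb E\sum|Y_m|\le C$.

By Lemma 3.2 again, $\mathbb E^1_mY_m=-\mathbb E^1_m\chi_m$ and $\mathbb E^2_mY_m=-\mathbb E^2_m\chi_m$. Lemma 4.2 and Proposition 4.3 then imply
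$$\mathbb E\sum\bigl(|\mathbb E^1_mY_m|+|\mathbb E^2_mY_m|\bigr)\le\mathbb E\sum\bigl(4\beta_m+|\chi_m-\chi'_m|\bigr)\le C\eta^{1/4}.$$
Summing (5.4) over $m$, we obtain
$$\Bigl|\mathbb E\sum\psi(Y_m)\Bigr|\le C\Lambda^{15/16}. \tag{5.9}$$

The expected number of nonzero $B_m$ is at most $\nu$. So (5.1) with $\varepsilon=\rho^2$ gives $\mathbb E\sum|\psi(B_m)|\le C\sqrt\Lambda$. Finally, $\psi(\lambda c_m)=\lambda\Lambda c_m+\lambda\psi(c_m)$, and (5.3) gives
$$\bigl|\psi(Y_m)-\psi(D_m)-\psi(B_m)-\lambda\Lambda c_m\bigr|\le C\bigl(|D_m|+|B_m|+\lambda\bigr).$$
Combining this with (5.7), (5.8) and (5.9) shows that
$$\Lambda\,\Bigl|\lambda\,\mathbb E\sum c_m\Bigr|\le C\Lambda^{15/16}.$$
In view of (3.3), the theorem follows. ∎

**End of the proof of Theorem 2.1.** By Lemma 3.1, Theorem 5.1 applies after every history of positive probability. Cut the first $n$ stages into pieces of length at most $\lfloor1/\lambda\rfloor$. For every $n\ge1$, this gives
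$$|\mathbb EV_{n+1}-V_1|\le C(1+\lambda n)\Lambda^{-1/16}.$$
Since $V_1=v_\lambda(\pi,\omega_1)$,
$$\mathbb E\sum_{m=1}^n\lambda(1-\lambda)^{m-1}g_m-\bigl(1-(1-\lambda)^n\bigr)v_\lambda(\pi,\omega_1)=(1-\lambda)^n\,(V_1-\mathbb EV_{n+1}).$$
The right-hand side has absolute value at most $C\Lambda^{-1/16}$, because $(1+\lambda n)(1-\lambda)^n\le1$. For $t<1$, take $n=\varphi(\lambda,t)$ and note that $|1-(1-\lambda)^n-t|\le\lambda$. The case $t=1$ is immediate. ∎

*Remark.* With complete information, $D_m=\delta V_m$ and $V_m$ is a function of $\omega_m$. Then $\chi_m=B_m=0$, and $e_m=0$ except at first visits. Section 4 is not needed, and Steps 0 to 5 give an elementary proof with error $C/\ln(1/\lambda)$.

## 6 Examples and a remark

### 6.1 Two examples

*The property does not hold type by type.* Let $\Omega$, $L$ and $I$ be singletons, let $K=J=\{1,2\}$, and let the prior be uniform. The payoff is $1$ if $j=k$ and $0$ otherwise. Every strategy is optimal. If Player 2 plays $1$ during the first half of the game and $2$ afterwards, type $1$ receives $1$ and then $0$.

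*The constant must depend on $Q_{\min}$.* Consider a chain with no choices and payoff $1$, which moves with probability $\lambda$ per stage to an absorbing state with payoff $0$. In the $\lambda$-discounted game, the cumulated payoff tends to $t-t^2/2$, whereas the value tends to $1/2$.

### 6.2 The hidden variable must not move

Theorem 2.1 does not extend to all finite repeated games with observed actions. To see this, consider any finite repeated game with payoffs in $[0,1]$ and a fixed initial law. Let $\varepsilon(\lambda)$ be the supremum of $|\gamma_\lambda(\sigma,\tau;t)-tv_\lambda|$ over $t$ and over optimal pairs. For such a pair, put
$$S_n=\sum_{m=1}^n\lambda(1-\lambda)^{m-1}(\mathbb Eg_m-v_\lambda).$$
Then $|S_n|\le\min(\varepsilon(\lambda),(1-\lambda)^n)$. Differentiate $\gamma_\lambda$ with the strategies held fixed, and sum by parts. For $\lambda\le1/2$,
$$|\partial_\lambda\gamma_\lambda(\sigma,\tau)|=\frac1{1-\lambda}\Bigl|\sum_{n\ge1}S_n\Bigr|\le\frac{4\sqrt{\varepsilon(\lambda)}}\lambda .$$

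If $(\sigma_\mu,\tau_\mu)$ is optimal at rate $\mu$, then
$$(\gamma_\mu-\gamma_\lambda)(\sigma_\lambda,\tau_\mu)\le v_\mu-v_\lambda\le(\gamma_\mu-\gamma_\lambda)(\sigma_\mu,\tau_\lambda).$$
The strategy sets are compact in the product topology, and $\gamma_\mu$ and $\partial_\mu\gamma_\mu$ are jointly continuous. In particular, limit points of $\sigma_\mu$ and $\tau_\mu$ as $\mu\to\lambda$ are optimal at rate $\lambda$. The Dini derivatives of the value at $\lambda$ therefore obey the same bound $4\sqrt{\varepsilon(\lambda)}/\lambda$. This is the envelope argument of [3], used in the opposite direction.

It follows that $\varepsilon(\lambda)\to0$ implies $v_\lambda-v_{\lambda/4}\to0$. Now Ziliotto [19, proof of Theorem 2.5] gives a finite game with observed actions and a hidden moving state in which $v_\lambda\to1/2$ and $v_{\lambda/4}\to5/9$ along $\lambda=2^{-4m-1}$. The conclusion of Theorem 2.1 fails in that game.

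We leave open the cases of a finite horizon and of transitions that depend on the types. In both, inequality (3.2) is no longer available.
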